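# A Short Proof of the Large-Numbers Limit of Specificity

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\lambda$-specificity of a model pdf $f$ is the mean $\lambda$-th power of the distance from a model sample to the nearest training point. Twining and Taylor gave a formula for its limit when the training points are drawn independently from a pdf $g$. We give a short proof from two facts: the nearest-neighbour distance at a single point has an explicit distribution, and a truncated specificity changes very little when one training point is moved. The formula is not true for all pdfs. For $\lambda>0$, and $f$ with a finite moment of order $\lambda$, we show that it holds in probability if and only if a deterministic condition on the local point-spacing is met. Under a stronger integrability condition it holds almost surely. Both results cover every pair of non-degenerate gaussians.

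## 1 Introduction

One way to assess a generative model of shapes or images is to ask how far its samples fall from the training data. For a model pdf $f$ on $\mathbb{R}^d$, a training set $X^{(n)}=\{x_1,\dots,x_n\}$ and a power $\lambda>0$, averaging over ever more model samples gives the integral $\lambda$-specificity:

$$S_\lambda(X^{(n)};f)=\int f(z)\min_{a\le n}\|z-x_a\|^\lambda\,dz. \tag{1}$$

Suppose that the $x_a$ are independent with pdf $g$. Write $s=\lambda/d$, and let $v_d$ be the volume of the unit ball. Twining and Taylor [9] connected specificity with cross-entropy through the formula:

$$\lim_{n\to\infty}n^{s}S_\lambda(X^{(n)};f)=\beta_{d,\lambda}\,I,\qquad I\doteq\int f g^{-s}\,dz,\qquad \beta_{d,\lambda}=\frac{\Gamma(1+s)}{v_d^{\,s}}. \tag{2}$$

They decompose (1) into Voronoi cells, approximate these by the cells of Poisson processes, and replace each cell integral by its expectation. The argument is heuristic, and it specifies neither a mode of convergence nor precise conditions on $f$ and $g$.

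Rigorous versions of (2) are known in the theory of random quantisers, which goes back to Zador. Convergence of the *expectation* is treated by Graf and Luschgy [4, §9], and under explicit regularity and moment conditions by Reygner and Touboul [7]. The closest work to ours is that of Cohort [1], who treats the random quantity itself. He obtains a weak law, essentially by assuming that a negative power of a lower local density is integrable, and a strong law under an additional bound on a potential of $f$. Yukich [11] gives mean and variance asymptotics and central limit theorems, using the theory of stabilisation.

Some condition is unavoidable, since (2) can fail even when $f=g$ and $I=1$ (§3.2). Ours is the following. For $0<u<1$, let $w(z,u)$ be the volume of the smallest ball centred at $z$ that has probability $u$ under $g$. Thus $w(z,1/n)$ is the volume that holds one training point on average. We ask that the approximation $w(z,u)\approx u/g(z)$ should give the correct $s$-th moment:

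$$q(u)\doteq\int f(z)\left(\frac{w(z,u)}{u}\right)^{s}dz\;\longrightarrow\; I\qquad\text{as }u\to0. \tag{C}$$

For the $\lambda$-specificity we always assume that $\int f\|z\|^\lambda dz<\infty$, since otherwise (1) is infinite for every training set.

The whole proof that (C) implies (2) in probability is in §2.1. Beyond elementary integration and probability, it uses only the Lebesgue differentiation theorem. In §2.2 we prove the converse, so the short proof covers every pair of pdfs for which (2) holds in probability. The rest of the paper gives extensions and examples.

## 2 The Large-Numbers Limit

### 2.1 Derivation

We write $\wedge$ for the minimum, take $1/0=\infty$ and $0\cdot\infty=0$, and allow $I=\infty$. It is convenient to work with rescaled volumes rather than distances:

$$V_n(z)\doteq n v_d\min_{a\le n}\|z-x_a\|^d,\qquad Z_n\doteq\int fV_n^{\,s}\,dz=(nv_d)^sS_\lambda(X^{(n)};f). \tag{3}$$

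Then (2) says that $Z_n\to c$, where $c\doteq\Gamma(1+s)I$.

**The distribution at one point.** The ratio $u/w(z,u)$ is the average of $g$ over a ball centred at $z$. By the Lebesgue differentiation theorem, such averages tend to $g(z)$ as the ball shrinks, for almost every $z$. Hence:

$$w(z,u)/u\to1/g(z)\quad\text{as }u\to0,\quad\text{for almost every }z. \tag{4}$$

(If the balls do not shrink to $z$, then $g$ vanishes almost everywhere near $z$, and (4) holds with infinite limit.)

By definition, $w(z,\cdot)$ is the quantile function of $v_d\|z-x_a\|^d$. So $V_n(z)$ has the same distribution as $n\,w(z,U)$, where $U$ is the least of $n$ independent uniform variables on $(0,1)$. For any bounded or non-negative measurable $\phi$, this gives:

$$\mathbb{E}\,\phi(V_n(z))=\int_0^n\phi\big(n\,w(z,t/n)\big)\,p_n(t)\,dt,\qquad p_n(t)=(1-t/n)^{n-1}. \tag{5}$$

Here $p_n(t)\to e^{-t}$, and $p_n(t)\le e^{-t/2}$ for $n\ge2$.

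**Truncation.** Let $h\ge0$ be bounded and integrable, and let $\phi$ be continuous on $[0,\infty)$ and constant on $[K,\infty]$. Put $T_n=\int h\,\phi(V_n)\,dz$. By (4), (5) and dominated convergence:

$$\mathbb{E}\,T_n\to\int\!\!\int_0^\infty h(z)\,\phi\big(t/g(z)\big)\,e^{-t}\,dt\,dz. \tag{6}$$

Now move one training point. The value $\phi(V_n(z))$ can change only if $z$ lies in one of two balls of volume $K/n$, centred at the old and new positions. So $T_n$ changes by at most $\delta=4K\|h\|_\infty\|\phi\|_\infty/n$. By independence, each of the $n$ increments

$$\mathbb{E}[T_n\mid x_1,\dots,x_a]-\mathbb{E}[T_n\mid x_1,\dots,x_{a-1}]$$

is at most $\delta$ in absolute value. These increments are orthogonal and sum to $T_n-\mathbb{E}T_n$, so:

$$\operatorname{Var}T_n\le n\delta^2=\big(4K\|h\|_\infty\|\phi\|_\infty\big)^2/n. \tag{7}$$

Thus $T_n$ converges in mean square to the limit in (6). In particular:

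$$Z_n^K\doteq\int(f\wedge K)(V_n\wedge K)^s\,dz\;\longrightarrow\;c_K\doteq\int\!\!\int_0^\infty(f\wedge K)\Big(\frac tg\wedge K\Big)^se^{-t}\,dt\,dz. \tag{8}$$

By monotone convergence, $c_K\uparrow c$ as $K\to\infty$. Since $Z_n\ge Z_n^K$, this already proves (2) in probability when $I=\infty$.

**Removing the truncation.** Now suppose that $I<\infty$ and that (C) holds. Heavy tails of $g$ could make $\mathbb{E}Z_n$ infinite, so we first impose a cap. Fix $L$ such that the ball $B(0,L)$ has volume at least $1$ and probability at least $1/2$ under $g$, and put:

$$b(z)\doteq v_d(\|z\|+L)^d,\qquad Z_n^*\doteq\int f\,(V_n\wedge nb)^s\,dz.$$

The ball of volume $b(z)$ centred at $z$ contains $B(0,L)$. Hence $w(z,u)\le b(z)$ for $u\le1/2$. For the same reason, $Z_n^*=Z_n$ as soon as a training point has fallen in $B(0,L)$, which almost surely happens.

By (5):

$$\mathbb{E}Z_n^*=\int_0^nt^s\,q^*(t/n)\,p_n(t)\,dt,\qquad q^*(u)\doteq u^{-s}\int f(z)\big(w(z,u)\wedge b(z)\big)^sdz. \tag{9}$$

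For $u\le1/2$ we have $q^*(u)=q(u)$, which tends to $I$ as $u\to0$. For all $u$ we have $q^*(u)\le u^{-s}\int fb^s\,dz<\infty$. So $q^*$ is bounded on $(0,1)$, and dominated convergence gives $\mathbb{E}Z_n^*\to c$.

For $n\ge K$ we have $nb\ge K$, and so $Z_n^*\ge Z_n^K$. Therefore:

$$\mathbb{E}|Z_n^*-c|\;\le\;\big(\mathbb{E}Z_n^*-\mathbb{E}Z_n^K\big)+\mathbb{E}|Z_n^K-c_K|+(c-c_K)\;\xrightarrow{n\to\infty}\;2(c-c_K). \tag{10}$$

Letting $K\to\infty$ shows that $Z_n^*\to c$ in mean, and hence that $Z_n\to c$ in probability. We have proved:

**Theorem 1.** *Let $\lambda>0$, and let $f,g$ be pdfs on $\mathbb{R}^d$ with $\int f\|z\|^\lambda dz<\infty$. If (C) holds, then (2) holds in probability.*

### 2.2 The Meaning of Condition (C)

**Necessity.** Fatou's lemma and (4) always give $\liminf_{u\to0}q(u)\ge I$, so (C) is automatic when $I=\infty$. Suppose then that $I<\infty$ and that $Z_n\to c$ in probability. Fix $K$, and consider the part of the integrand that truncation discards:

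$$\psi(z,v)\doteq f(z)v^s-(f(z)\wedge K)(v\wedge K)^s. \tag{11}$$

This is non-negative and non-decreasing in $v$. For $n\ge2$, put:

$$\Delta_n\doteq\int\psi\big(z,n\,w(z,1/n)\big)\,dz.$$

This number is finite, because $w(z,1/n)\le b(z)$. Let $W_n$ be the same integral taken only over those $z$ with $V_n(z)\ge n\,w(z,1/n)$.

By (5), each $z$ is included with probability at least $(1-1/n)^n\ge1/4$. So $0\le W_n\le\Delta_n$ and $\mathbb{E}W_n\ge\Delta_n/4$, which forces $\mathbb{P}(W_n\ge\Delta_n/8)\ge1/8$. On the other hand, $W_n\le Z_n-Z_n^K$, and this tends to $c-c_K$ in probability. It follows that $\limsup_n\Delta_n\le8(c-c_K)$.

By (4) and dominated convergence, $q(1/n)-\Delta_n$ tends to $\int(f\wedge K)(g^{-1}\wedge K)^s\,dz\le I$. Letting $K\to\infty$ gives $\limsup_n q(1/n)\le I$, and so $q(1/n)\to I$. Since $u^sq(u)$ is non-decreasing, the limit extends to all $u\to0$. Hence:

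**Theorem 2.** *For $\lambda$, $f$ and $g$ as in Theorem 1, the limit (2) holds in probability only if (C) holds.*

**A practical test.** Define:

$$A(z)\doteq\sup_{0<r\le\|z\|+L}\;\frac{v_dr^d}{\int_{B(z,r)}g},\qquad\text{so that}\qquad w(z,u)\wedge b(z)\le uA(z). \tag{12}$$

The inequality holds because the ball of volume $w\wedge b$ centred at $z$ has probability at most $u$. By (4) and dominated convergence, $\int fA^s\,dz<\infty$ implies (C) with $I<\infty$. This is a condition of the kind used by Cohort [1]. With one extra logarithm it gives a strong law, proved in the Appendix:

**Theorem 3.** *For $\lambda$, $f$ and $g$ as in Theorem 1, the limit (2) holds almost surely if either $I=\infty$ or*

$$\int fA^s\log(2+f+A)\,dz<\infty. \tag{13}$$

**Convergence in mean.** Suppose that (C) holds with $I<\infty$, and that $g$ has a finite moment of order $\lambda/k$ for some positive integer $k$. For $n>k$, the difference $Z_n-Z_n^*$ vanishes unless $x_{k+1},\dots,x_n$ all miss $B(0,L)$. It is also at most a constant times $n^s\big(1+\prod_{a\le k}\|x_a\|^{\lambda/k}\big)$. Its expectation is therefore $O(n^s2^{-n})$, and (2) holds in mean as well.

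**Cross-entropy.** If (C) holds with $I<\infty$ for one $\lambda$, then it holds for every smaller positive $\lambda$, by (4) and uniform integrability. Write $H(f,g)=-\int f\log g\,dz$. Jensen's inequality, the bound $\log I\le I-1$ and monotone convergence give:

$$H(f,g)\le\frac1s\log I\le\int f\,\frac{g^{-s}-1}{s}\,dz\;\downarrow\;H(f,g)\qquad\text{as }s\downarrow0.$$

Under this assumption we therefore recover the estimator of [9], with the inner limit taken in probability:

$$H(f,g)=\lim_{\lambda\downarrow0}\;\lim_{n\to\infty}\;\frac d\lambda\,\log\frac{n^{\lambda/d}S_\lambda(X^{(n)};f)}{\beta_{d,\lambda}}. \tag{14}$$

**Links with earlier arguments.** The individual tools used above are known. The reduction to uniform variables behind (5) appears in Percus and Martin [6] and in Devroye and Györfi [2]. The bound (7) is the simplest form of the martingale method of bounded differences (see [8]), and (10) is in the manner of Scheffé's lemma. The bound of a minimum by a product, used for convergence in mean, appears in [7]. Our contribution is to combine these so that fluctuations need only be controlled after truncation, and to identify (C) as the exact condition.

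### 2.3 Generalised Specificity

#### 2.3.1 Further Neighbours

Fix $j\ge1$, and replace the nearest training point in (1) and (3) by the $j^{th}$ nearest. Then $U$ becomes the $j^{th}$ smallest of the uniform variables, so (5) holds with:

$$p_n(t)=\binom{n-1}{j-1}\Big(\frac tn\Big)^{j-1}\Big(1-\frac tn\Big)^{n-j}\;\longrightarrow\;\frac{t^{j-1}e^{-t}}{\Gamma(j)}.$$

For $n\ge2j$ this is at most $t^{j-1}e^{-t/2}$. Moving a training point still affects only the same two balls. The cap is inactive once $j$ points have fallen in $B(0,L)$. The lower bound $1/4$ in §2.2 remains valid, and the specificity is still non-increasing in $n$.

Theorems 1–3 therefore hold with the same hypotheses and proofs, and with $\Gamma(j+s)/\Gamma(j)$ in place of $\Gamma(1+s)$. Summing over $j\le k$ gives the limit of the $k$-nearest-neighbours specificity. Its constant is:

$$v_d^{-s}\sum_{j=1}^k\frac{\Gamma(j+s)}{\Gamma(j)}=\frac{v_d^{-s}}{1+s}\,\frac{\Gamma(k+1+s)}{\Gamma(k)}, \tag{15}$$

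as follows by induction on $k$. This is the constant of Wade [10] that is quoted in [9].

#### 2.3.2 Logarithmic Distance

For the logarithm of the distance, we assume instead that $\int f\log(1+\|z\|)\,dz$ and $\int f|\log g|\,dz$ are finite, and that:

$$\eta(u)\doteq\int f(z)\left|\log\frac{g(z)\,w(z,u)}{u}\right|dz\to0\qquad\text{as }u\to0. \tag{16}$$

Define $\eta^*$ in the same way with $w\wedge b$ in place of $w$. It agrees with $\eta$ on $(0,1/2]$, so it is bounded on some $(0,u_0]$ with $u_0\le1/2$. It is also bounded on $[u_0,1)$, since there $w(z,u_0)\le w\wedge b\le b$.

Let $\phi$ be the positive or the negative part of $\log$, so that $\phi\ge0$ and $|\phi(v)-\phi(v')|\le|\log(v/v')|$. By (5):

$$\left|\,\mathbb{E}\int f\,\phi(V_n\wedge nb)\,dz-\int\!\!\int_0^nf\,\phi(t/g)\,p_n(t)\,dt\,dz\,\right|\le\int_0^n\eta^*(t/n)\,p_n(t)\,dt\to0.$$

So the expectation tends to the finite value $\iint f\,\phi(t/g)\,e^{-t}\,dt\,dz$.

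For $K\ge1$, let $\phi_K$ be $\phi$ with its argument clipped to $[1/K,K]$. Then $\phi_K\uparrow\phi$, and (6) and (7) apply to $\int(f\wedge K)\phi_K(V_n)\,dz$. Exactly as in (10), $\int f\phi(V_n)\,dz$ converges in probability to the same value.

We now subtract the two parts, and use $\int_0^\infty e^{-t}\log t\,dt=-\gamma$, where $\gamma$ is Euler's constant. This gives the log-specificity formula of [9]:

$$d\int f(z)\log\min_{a\le n}\|z-x_a\|\,dz+\log n\;\longrightarrow\;H(f,g)-\gamma-\log v_d\quad\text{in probability.} \tag{17}$$

## 3 Examples

### 3.1 Gaussians

Let $f$ and $g$ be non-degenerate gaussians. On $B(z,1)$ we have $g\ge g(z)e^{-C(1+\|z\|)}$ for some constant $C$. Larger radii in (12) cost at most a factor $(\|z\|+L)^d$, so $A(z)\le e^{C'(1+\|z\|)}/g(z)$.

The function $fg^{-s}$ is the exponential of a quadratic polynomial. If its quadratic part is negative definite then (13) holds, and otherwise $I=\infty$. So (2) holds almost surely for every such pair and every $\lambda>0$. For $u\le1/2$ we also have $1/\|g\|_\infty\le w/u\le A$, which gives (16) by dominated convergence, and hence (17).

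For spherical gaussians of widths $\sigma_f$ and $\sigma_g$, the limit is finite exactly when $\lambda\sigma_f^2<d\sigma_g^2$. In particular, (2) remains valid when the model is wider than the data, although the simulations in [9] show that the approximation can then be poor at $n=100$.

### 3.2 Failure of the Limit

Take $d=1$ and $\lambda=2$, and let $f=g$ be the indicator function of $\bigcup_{k\ge1}[k,k+2^{-k}]$. All moments are finite and $I=1$.

If $z$ lies in an interval of length less than $u$, then a ball of probability $u$ centred at $z$ must reach another interval, so $w(z,u)\ge1$. These short intervals have total length at least $u$, and hence $q(u)\ge1/u$. By Theorem 2, the limit (2) fails. Similar scattered supports are used as counterexamples in [2, 5].

### 3.3 Failure of Almost Sure Convergence

Take $d=\lambda=1$ and $g$ uniform on $[0,1]$. Then $A$ is bounded on $[0,1]$, so (C) holds with $I=1$ for every $f$ supported there.

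Put $m_n=\min_{a\le n}x_a$. Since $\mathbb{P}(nm_n>t)\to e^{-t}>0$ for every $t>0$, the Hewitt–Savage zero-one law gives $\limsup_n nm_n=\infty$ almost surely. We can therefore choose $N_k$ so that, with probability at least $1-2^{-k}$, some $n\in[k,N_k]$ has $nm_n>4^k+1$.

Let $f=\sum_{k\ge1}2^{-k}N_k\mathbf{1}_{[0,1/N_k]}$. For such an $n$, every point of $[0,1/N_k]$ is at least $4^k/n$ from the training set, so $nS_1\ge2^k$. By the Borel–Cantelli lemma, $\limsup_n nS_1=\infty$ almost surely. Thus (C) alone does not give a strong law.

## 4 Discussion and Conclusions

The limit (2) follows from the one-point formula (5), the variance bound (7) and the comparison of means (10). The proof needs no Voronoi cells, Poisson processes or stabilisation, and no continuity of either pdf. It never uses the joint distribution of the distances at two points, or any moment of the untruncated specificity beyond the first. The constant $\beta_{d,\lambda}$ comes directly from $\int_0^\infty t^se^{-t}dt$.

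For convergence in probability of the $\lambda$-specificity, condition (C) is exact. Conditions (13) and (16) are only shown to be sufficient, and we do not claim that (13) covers every case of Cohort's strong law. An exact condition for almost sure convergence is not obtained here.

## Appendix: Almost Sure Convergence

We prove Theorem 3. As in Etemadi's proof of the strong law [3], monotonicity reduces the problem to geometric subsequences. Fix $\theta>1$ and let $n_i=\lceil\theta^i\rceil$ for $i\ge1$. Adding a training point cannot increase (1), so:

$$(n_i/n_{i+1})^s\,Z_{n_{i+1}}\le Z_n\le(n_{i+1}/n_i)^s\,Z_{n_i}\qquad\text{for }n_i\le n\le n_{i+1}. \tag{18}$$

It is therefore enough to show that $Z_{n_i}\to c$ almost surely for each $\theta$, and then to let $\theta\downarrow1$ along a sequence.

Suppose first that $I=\infty$. For each fixed integer $K$, the variances of $Z_{n_i}^K$ are summable by (7). So $Z_{n_i}\ge Z_{n_i}^K\to c_K$ almost surely, and $c_K\uparrow\infty$.

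Suppose next that (13) holds. Then (C) holds with $I<\infty$, so $\mathbb{E}Z_n^*\to c$. For $n=n_i$, take $K=K_i\doteq n^{1/(4s+8)}\le n$. By (7), the standard deviation of $Z_n^K$ is at most $4K^{s+2}n^{-1/2}=4n^{-1/4}$.

The discarded part is $Z_n^*-Z_n^K=\int\psi(z,V_n\wedge nb)\,dz$, and (11) shows that $\psi(z,v)\le fv^s\mathbf{1}\{f+v>K\}$. So (5) and (12) give:

$$\mathbb{E}\big[Z_n^*-Z_n^K\big]\le\varepsilon_i\doteq\int\!\!\int_0^\infty f\,(tA)^s\,\mathbf{1}\{f+tA>K_i\}\,e^{-t/2}\,dt\,dz. \tag{19}$$

The $K_i$ grow geometrically, so the number of $i$ with $K_i<f+tA$ is at most a constant times $\log(2+f+A)+\log(1+t)$. By (13), it follows that $\sum_i\varepsilon_i<\infty$. Hence:

$$\sum_i\mathbb{E}\big|Z_{n_i}^*-\mathbb{E}Z_{n_i}^*\big|\le\sum_i\big(4n_i^{-1/4}+2\varepsilon_i\big)<\infty.$$

So $Z_{n_i}^*\to c$ almost surely. Since almost surely $Z_n=Z_n^*$ for all large $n$, the proof is complete.
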